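# White noise approximation of the periodogram and wavelet-based spectral estimation for nonlinear time series with four moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stationary, possibly nonlinear, functions of an i.i.d. sequence which have four moments and are near-epoch dependent in $L^4$ at a rate $m^{-a}$, $a>1/2$. We prove that, up to lag $n/(\ln n)^4$, the centered and scaled periodogram is the sum of the white noise of the Gaussian theory, a sub-Gaussian term with an arbitrarily small constant, and a remainder whose expected squared $L^2$ norm does not grow with $n$. Three consequences follow for these processes. A data-driven wavelet estimator has mean integrated squared error (MISE) of order $n^{-2s/(2s+1)}$, without a logarithm, on every Besov ball with $p\ge1$ and $s>1/p$. The usual thresholds are valid with any constant larger than 2. For an arbitrary class of spectral densities bounded away from zero, the minimax MISE is at most a constant times the Gaussian one at a proportional sample size, plus $O(1/n)$. Neither of the exponents 4 and 1/2 can be lowered.

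**Short title:** White noise approximation of the periodogram

**Mathematics Subject Classification:** Primary: 62M15; Secondary: 62G05, 62G20, 60F17

**Keywords:** Periodogram; nonlinear time series; Gaussian coupling; wavelet shrinkage; Besov spaces.

## 1 Introduction

Nonparametric spectral estimation is guided by one approximation: the periodogram behaves like the spectral density observed in Gaussian white noise. For smooth Gaussian models, Golubev et al. (2010) proved this in the sense of Le Cam. Adaptive estimators for Gaussian sequences were given by Comte (2001) and Bigot et al. (2009), among others. An adaptive method compares many statistics at once, so its analysis needs exponential inequalities as well as variances.

For non-Gaussian series, such inequalities have come from strong assumptions. Neumann (1996) and Fryzlewicz et al. (2008) bound the cumulants of every order. Li and Zhang (2019) use a condition that is easier to verify: the series is linear, with i.i.d. sub-Gaussian innovations. Combining Bartlett's approximation with the Hanson–Wright inequality, they obtain the rate $(\ln n/n)^{2s/(2s+1)}$ for a sufficiently large threshold constant, although their simulations use the constant 2. Neither approach covers a typical GARCH process, which is nonlinear and has only finitely many moments.

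For nonlinear series there is a developed theory of lag-window estimators and sample autocovariances; see Shao and Wu (2007), Liu and Wu (2010), Xiao and Wu (2014) and Zhang and Wu (2021). It treats individual statistics and their maxima, and the results on maxima assume more than four moments. Wavelet thresholding under finitely many moments has been studied in regression by Averkamp and Houdré (2005).

In this paper we justify the white noise approximation itself, for functions of an i.i.d. sequence with four moments and short memory (assumptions **A1** and **A2** below). With four moments, an empirical wavelet coefficient may have nothing beyond a variance, so the coefficients satisfy no exponential inequality. We show that the heavy tails and the nonlinearity can be collected, for all coefficients together, into one remainder that costs $O(1/n)$ in MISE. What is left is Gaussian, up to a small sub-Gaussian term. The statement involves no basis and no smoothness class, so it applies to many estimators at once.

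The proof splits the series by memory length, and then splits pairs of blocks by amplitude. Several tools are borrowed. Approximation by finitely dependent sequences is used as in Liu and Wu (2010), and decoupling by a random partition as in Rudelson and Vershynin (2013). We embed a bounded part in a continuous martingale and complete it to a Gaussian vector, in the spirit of Eldan et al. (2020). The statistical applications follow Donoho and Johnstone (1994), Birgé and Massart (2001), Le Cam (1973) and Birgé (1983).

Section 2 introduces the processes and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[-\pi,\pi]$. The Euclidean norm is $|\cdot|$, and $\|\xi\|_\nu=(E|\xi|^\nu)^{1/\nu}$. A random element $G$ of a Euclidean space is *$\sigma$-sub-Gaussian* if $E\exp\langle u,G\rangle\le\exp(\sigma^2|u|^2/2)$ for all $u$.

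### 2.1 Nonlinear processes

Let $\{\epsilon_t\}$ be i.i.d. with values in a Polish space, and let
$$X_t=F(\ldots,\epsilon_{t-1},\epsilon_t,\epsilon_{t+1},\ldots),\qquad X_t^{[m]}=E(X_t\mid\epsilon_{t-m},\ldots,\epsilon_{t+m}),$$
where $F$ is real and measurable. For $a>1/2$ and $\Theta>0$, let $\mathcal X(a,\Theta)$ be the class of such processes that satisfy the following assumptions.

**A1:** $\|X_0-EX_0\|_4\le\Theta$.

**A2:** $\|X_0-X_0^{[m]}\|_4\le\Theta m^{-a}$ for all $m\ge1$.

Assumption **A2** is known as $L^4$ near-epoch dependence of size $-1/2$ (Davidson, 1994). Let $r(h)$ be the autocovariance and $f(w)=(2\pi)^{-1}\sum_hr(h)e^{-ihw}$ the spectral density. From $X_1,\ldots,X_n$ we compute
$$\hat r(h)=\frac1n\sum_{t=1}^{n-|h|}(X_t-\bar X)(X_{t+|h|}-\bar X),\qquad I_n(w)=\frac1{2\pi}\sum_{|h|<n}\hat r(h)e^{-ihw}.$$
Let $\mathcal T_D$ be the space of even real trigonometric polynomials of degree at most $D$, and let $\Pi_D$ be the orthogonal projection on it.

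### 2.2 Wavelets and function spaces

Let $\Phi_{00}=(2\pi)^{-1/2}$ and $\Psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer basis (Meyer, 1992). Each $\Psi_{jk}$ is a trigonometric polynomial with frequencies $2^j/3\le|h|\le2^{j+2}/3$. Put $\alpha_{00}=\langle f,\Phi_{00}\rangle$ and $\beta_{jk}=\langle f,\Psi_{jk}\rangle$. For $1\le p,q\le\infty$ and $s>1/p$, the Besov ball $B^s_{p,q}(M)$ is defined by
$$|\alpha_{00}|+\Big\{\sum_j\Big[2^{j(s+1/2-1/p)}\Big(\sum_k|\beta_{jk}|^p\Big)^{1/p}\Big]^q\Big\}^{1/q}\le M .$$

### 2.3 Estimators

Put $D_n=\lfloor n/(\ln n)^4\rfloor$ and $d_n=\lceil\ln n\rceil$. When discussing estimators, we take $n$ so large that $D_n\ge d_n\ge2$. Let $I^\circ=\Pi_{D_n}I_n$, and let $\tilde f=\Pi_{d_n}I_n$ be a pilot estimator. Fix any $\delta_0>0$.

Let $j_1$ be the largest integer with $2^{j_1+1}\le D_n$, and put $\hat\alpha_{00}=\langle I_n,\Phi_{00}\rangle$ and $\hat\beta_{jk}=\langle I_n,\Psi_{jk}\rangle$. The first estimator is that of Li and Zhang (2019), with our choices of levels and pilot:
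$$\hat f_1=\hat\alpha_{00}\Phi_{00}+\sum_{j\le j_1}\sum_k\hat\beta_{jk}1\{|\hat\beta_{jk}|>\hat\delta_{jk}\}\Psi_{jk},\tag{2.1}$$
where
$$\hat\delta_{jk}^2=K_1\ln n\,(\hat\sigma_{jk}^2\vee\delta_0n^{-1}),\qquad \hat\sigma_{jk}^2=\frac\pi n\int_{-\pi}^\pi[\Psi_{jk}(w)+\Psi_{jk}(-w)]^2\tilde f^2(w)\,dw .$$

Next, let $\{S_\mu\}$ be a finite list of subspaces of $L^2[-\pi,\pi]$, with orthogonal projections $P_\mu$. Choose finite weights $x_\mu\ge\dim S_\mu$ such that $\sum_\mu e^{-x_\mu}\le1$. Let $\hat\mu$ minimize
$$\|I^\circ-P_\mu I^\circ\|^2+\mathrm{pen}(\mu),\qquad \mathrm{pen}(\mu)=384\pi(\|\tilde f\|_\infty^2+\delta_0)\,x_\mu/n,\tag{2.2}$$
and put $\hat f=P_{\hat\mu}I^\circ$.

The second wavelet estimator $\hat f_2$ is a special case of $\hat f$. Each $S_\mu$ is spanned by $\Phi_{00}$ and some of the $\Psi_{jk}$ with $j\le j_1$. If $k_j$ wavelets are chosen at level $j$, the weight is
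$$x_\mu=2+2\sum_{j:\,k_j>0}k_j\ln(e2^j/k_j).\tag{2.3}$$
Thus $\hat f_2$ keeps a data-dependent number of the largest coefficients at each level. None of these estimators uses $a,\Theta,s,p,q$ or $M$.

## 3 Main results and discussions

**Theorem 3.1** *Let $X\in\mathcal X(a,\Theta)$, $\eta>0$, $n\ge3$ and $1\le D\le n/(\ln n)^4$. On a suitable probability space,*
$$\sqrt n\,\Pi_D(I_n-f)=Y+G+R,$$
*where $Y,G,R$ take values in $\mathcal T_D$ and*

*(i) $Y$ is centered Gaussian, with $\operatorname{Var}\langle u,Y\rangle=4\pi\int_{-\pi}^\pi u^2f^2$ for $u\in\mathcal T_D$;*

*(ii) $G$ is $\eta$-sub-Gaussian;*

*(iii) $E\|R\|^2\le C$, where $C$ depends only on $a$, $\Theta$ and $\eta$.*

For a given $f\not\equiv0$, the expectation $E\|Y\|^2$ is of order $D$, whereas the bound on $R$ does not depend on $D$ or $n$. The term $Y$ depends on the process only through $f$. This is why penalties and thresholds can be calibrated as for Gaussian data.

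**Theorem 3.2** *Let $X\in\mathcal X(a,\Theta)$. For every list of subspaces and weights as in Section 2.3,*
$$E\|\hat f-f\|^2\le\min_\mu\Big\{3\|f-P_\mu f\|^2+\frac{C(x_\mu+1)}n\Big\},$$
*where $C$ depends only on $a$, $\Theta$ and $\delta_0$.*

**Theorem 3.3** *Let $X\in\mathcal X(a,\Theta)$, $1\le p,q\le\infty$ and $s>1/p$. The constants below do not depend on $n$ or $X$.*

*(i) If $K_1>2$, then*
$$E\|\hat f_1-f\|^2\le C\sum_{j,k}\min\Big(\beta_{jk}^2,\frac{\ln n}n\Big)+\frac Cn,$$
*which is at most $C(\ln n/n)^{2s/(2s+1)}$ when $f\in B^s_{p,q}(M)$. Moreover, with probability tending to one, $|\hat\beta_{jk}-\beta_{jk}|\le\hat\delta_{jk}$ for all $j\le j_1$ and all $k$.*

*(ii) If $f\in B^s_{p,q}(M)$, then $E\|\hat f_2-f\|^2\le Cn^{-2s/(2s+1)}$.*

**Remark 3.1** The rate in (ii) is the Gaussian minimax rate (Bentkus, 1985). Compared with the theorem of Li and Zhang (2019), we remove linearity, sub-Gaussian tails, the lower bound on $f$ and the logarithm. We also weaken their decay exponent from $a>1$ to $a>1/2$.

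The comparison with Gaussian data is not special to Besov balls. For a set $\mathcal F$ of spectral densities, let $\mathcal R_n(\mathcal F)$ be the minimax MISE over all $X\in\mathcal X(a,\Theta)$ with $f\in\mathcal F$. Let $\mathcal R_n^G(\mathcal F)$ be the minimax MISE over centered stationary Gaussian sequences with $f\in\mathcal F$.

**Theorem 3.4** *Let $\tau_1>0$. There are $c,C>0$, depending only on $a$, $\Theta$ and $\tau_1$, such that for every set $\mathcal F$ of spectral densities bounded below by $\tau_1$, and all $n\ge1/c$,*
$$\mathcal R_n(\mathcal F)\le C\,\mathcal R^G_{\lfloor cn\rfloor}(\mathcal F)+C/n .$$

Since $\eta$ is arbitrary, Theorem 3.1 also yields exact constants. Here is an example.

**Corollary 3.5** *Let $X\in\mathcal X(a,\Theta)$. If $D\to\infty$ and $D\le n/(\ln n)^4$, then, in probability,*
$$\sqrt{\frac n{2\ln D}}\,\max_{1\le h\le D}|\hat r(h)-r(h)|\longrightarrow\Big\{\sum_jr(j)^2\Big\}^{1/2}.$$

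The last result concerns the exponents in **A1** and **A2**.

**Proposition 3.6** *Let $\Theta\ge3$, and consider only white noises with variance in $[1,4]$. If the $L^4$ norms in **A1** and **A2** are replaced by $L^\nu$ norms, $2<\nu<4$, the minimax MISE is at least $cn^{-(2-4/\nu)}$. If instead $0<a<1/2$, it is at least $cn^{-2a}$. In both cases Theorems 3.1, 3.2 and 3.4 fail, and so does Theorem 3.3(ii) for large $s$ and $M$.*

**Remark 3.2** Theorem 3.1 is a coupling of the periodogram, not a Le Cam equivalence of experiments. It is also too coarse for the Gumbel limits that Liu and Wu (2010) and Xiao and Wu (2014) obtain under stronger assumptions. We do not treat the boundary $a=1/2$, or processes without a representation as in Section 2.1.

## 4 Examples and implementation

Let $X_t=\sum_{j\in\mathbb Z}\varphi_jZ_{t-j}$, with centered i.i.d. $Z_t$ and $EZ_0^4<\infty$. Then $\|X_0-X_0^{[m]}\|_4\le C(\sum_{|j|>m}\varphi_j^2)^{1/2}$. So **A2** follows from the condition $\sum_{j\ge m}|\varphi_j|=O(m^{-a})$ that Li and Zhang (2019) impose on causal filters. Invertibility is not needed.

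For a causal nonlinear process, let $\delta_4(k)$ be the physical dependence measure of Wu (2005). Burkholder's inequality gives $\|X_0-X_0^{[m]}\|_4\le C\{\sum_{k>m}\delta_4(k)^2\}^{1/2}$, so $\delta_4(k)=O(k^{-b})$ for some $b>1$ suffices. This includes the GARCH, bilinear and nonlinear autoregressive models that satisfy geometric moment contraction of order four (Shao and Wu, 2007). The assumptions are preserved by Lipschitz transformations and by sums of independent processes.

Both wavelet estimators need only Fourier and wavelet transforms and one sorting per level. The numerical constant in (2.2) and the power of $\ln n$ in $D_n$ come from the proofs and are not tuned for small samples. We report no simulations.

## 5 Proofs

We take $EX_0=0$, since $\hat r$ does not change under a shift. The letters $C,c$ denote positive constants that may vary. They are absolute in Lemmas 5.1, 5.3 and 5.4. We use three known inequalities.

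* **Grid bound** (from Bernstein's inequality). The supremum of a nonnegative trigonometric polynomial of degree less than $N$ is at most twice its maximum over $8N$ equispaced points.
* **Talagrand's inequality** (Massart, 2000). Let $H_c$ be independent centered Euclidean vectors with $|H_c|\le b$ and $\sup_{|z|\le1}\sum E\langle z,H_c\rangle^2\le v$. With probability at least $1-e^{-x}$, we have $|\sum H_c|\le2E|\sum H_c|+C(\sqrt{vx}+bx)$.
* **Matrix Bernstein inequality** (Tropp, 2012). Let $S_i$ be independent centered symmetric $d\times d$ matrices, with operator norms $\|S_i\|\le b$ and $\|\sum ES_i^2\|\le v$. Then $P(\|\sum S_i\|\ge x)\le2d\exp\{-x^2/(2v+2bx/3)\}$.

Say that a random vector has *type* $(\sigma,\rho)$ if it equals $G+R$, with $G$ $\sigma$-sub-Gaussian and $E|R|^2\le\rho^2$. By Hölder's and Minkowski's inequalities, types add when vectors are added, whatever their dependence. Types are preserved by conditional expectations and by linear contractions.

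Until Theorem 3.1 is proved, $n$ is large and $D$ is the power of two with
$$n/(\ln n)^4\le D<2n/(\ln n)^4.\tag{5.1}$$
Smaller $D$ follow by projection. For bounded $n$ one may take $G=0$.

For finitely supported sequences, put $\hat x(w)=\sum_tx_te^{itw}$ and $(x\star y)_h=\sum_tx_ty_{t+h}$. Let $[x\star y]$ be the restriction to $|h|\le D$. Note that $|x\star y|\le|x|\sup|\hat y|$. For random sequences $U,V$, set them to zero outside $[1,n]$ and define
$$\xi(U,V)=n^{-1/2}\big([U\star V]-E[U\star V]\big).$$

The letters $L,L',m$ denote powers of two. The *$L$-blocks* are the intervals $(bL,(b+1)L]$. A centered sequence $U$ is an *$L$-sequence of size $\theta$* if $U_t$ is a fixed function of $\epsilon_{t-L},\ldots,\epsilon_{t+L}$ and $\sqrt L\|U_0\|_4\le\theta$. Its restriction $U^b$ to the $b$-th $L$-block satisfies $E|U^b|^4\le\theta^4$. It depends only on the innovations in blocks $b-1,b,b+1$, so restrictions whose indices agree modulo 3 are independent.

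Put $X^{(1)}=X^{[1]}$ and $X^{(L)}=X^{[L]}-X^{[L/2]}$. By **A1** and **A2**,
$$X=\sum_LX^{(L)},\qquad X^{(L)}\text{ is an $L$-sequence of size }\theta_L=CL^{1/2-a}.\tag{5.2}$$

**Lemma 5.1** *An $L$-sequence $U$ of size $\theta$ has spectral density at most $L\|U_0\|_2^2\le\theta^2$. For an interval $J$ of $N$ integers,*
$$\big\|\sup_w|\widehat{U1_J}(w)|\big\|_4\le C\theta\sqrt{N\ln(2N)}.$$

**Proof:** At most $4L+1$ autocovariances are nonzero, which gives the first claim. For the second, split the blocks into three independent classes and symmetrize them by random signs. Given $U$, the real and imaginary parts at each $w$ are sub-Gaussian, with squared constant at most $L\sum_{t\in J}U_t^2$. This quantity has $L^2$ norm at most $N\theta^2$. Now apply the grid bound and a union bound. ∎

**Lemma 5.2** *For $X\in\mathcal X(a,\Theta)$ and $k\ge1$,*
$$f\le C,\qquad\sum_{|h|>k}r(h)^2\le Ck^{-2a},\qquad\sum_{|h|>k}|r(h)|\le Ck^{1/2-a},\qquad\sum_h|h|r(h)^2\le C .$$

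**Proof:** Square roots of spectral densities obey the triangle inequality. By (5.2) and Lemma 5.1, $X$ and every $X^{[m]}$ have spectral densities at most $(\sum\theta_L)^2$. By duality, $\sum_h\operatorname{Cov}(\Xi,X_h)^2\le C\|\Xi\|_2^2$ for any $\Xi\in L^2$, and likewise for $X^{[m]}$. For $|h|>2m$,
$$r(h)=\operatorname{Cov}(X_0-X_0^{[m]},X_h)+\operatorname{Cov}(X_{-h}^{[m]},X_0-X_0^{[m]}).$$
With **A2**, this gives the second bound. The last two follow by summing over dyadic ranges. ∎

The next lemma is the main step. Put $\sigma_\varrho^2=1/\ln(e/\varrho)+1/\ln n$.

**Lemma 5.3** *Let $L,L'\le D$. Let $U=\sum_bU^b$ and $V=\sum_cV^c$ vanish outside $[1,n]$, with $U^b$ supported in the $b$-th $L$-block and $V^c$ in the $c$-th $L'$-block. Suppose that all the $U^b,V^c$ are independent and symmetric, with $E|U^b|^4\le1$ and $E|V^c|^4\le1$. Let $0<\varrho\le1$, and suppose either that $P(U^b\ne0)\le\varrho$ for all $b$, or that $P(V^c\ne0)\le\varrho$ for all $c$. Then $n^{-1/2}[U\star V]$ has type $(C\sigma_\varrho,C)$.*

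**Proof:** Let $A_b$ and $B_c$ be the least powers of two that are at least $1\vee|U^b|$ and $1\vee|V^c|$, respectively. Then $EA_b^4\le17$ and $EB_c^4\le17$. Put $T^2=D/(L\vee L')$. We split the pairs $(b,c)$ in $[U\star V]=\sum_{b,c}[U^b\star V^c]$ into three groups.

*Pairs with $A_bB_c>T$.* By symmetry, their contributions are orthogonal. At most $CnD/(LL')$ pairs can contribute, and Young's inequality gives $|U^b\star V^c|^2\le(L\wedge L')A_b^2B_c^2$. Also
$$E\big(A_b^2B_c^21\{A_bB_c>T\}\big)\le17^2/T^2 .$$
After division by $\sqrt n$, this group has second moment at most $CD(L\wedge L')/(LL'T^2)=C$.

*Pairs with $A_bB_c\le T$ and $A_b\le B_c$.* Let $\xi_1$ be their contribution, divided by $\sqrt n$. For a power of two $A$, put $V_A=\sum_cV^c1\{A\le B_c\le T/A\}$. Then
$$\langle u,\xi_1\rangle=n^{-1/2}\sum_b\langle U^b,u\star V_{A_b}\rangle .$$
We use the following form of an inequality of Kearns and Saul (1998):
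$$1+p(\cosh x-1)\le\exp\{Cx^2/\ln(e/p)\},\qquad0<p\le1.\tag{5.3}$$
To check it, put $l=\ln(e/p)$. If $|x|\le l/2$, then $p(\cosh x-1)\le x^2e^{1-l/2}\le Cx^2/l$. Otherwise $\cosh x\le e^{|x|}\le e^{2x^2/l}$.

Put $\varrho_U=\varrho$ under the first alternative of the lemma, and $\varrho_U=1$ otherwise. Let $\lambda_A=\ln(eA/\varrho_U)$. The event $\{A_b=A,\ U^b\neq0\}$ has probability at most $p_A=\varrho_U\wedge17A^{-4}$, and $\ln(e/p_A)\ge c\lambda_A$.

Let $y_{bA}$ be the norm of $u\star V_A$ on the $b$-th $L$-block. Symmetry, independence and (5.3) give
$$E(e^{\langle u,\xi_1\rangle}\mid V)\le\prod_b\Big[1+\sum_Ap_A\{\cosh(Ay_{bA}/\sqrt n)-1\}\Big]\le\exp\Big\{\frac Cn\sum_A\frac{A^2}{\lambda_A}|u\star V_A|^2\Big\}.$$
Let $V_{A,i}$ be the restriction of $V_A$ to the $i$-th $D$-block. Each integer lies in the support of at most three of the sequences $u\star V_{A,i}$. By Parseval's identity, the last exponent is therefore at most $C|u|^2S/n$, where
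$$S=\sup_w\sum_{A,i}\frac{A^2}{\lambda_A}|\hat V_{A,i}(w)|^2 .$$

For fixed $w$, this sum is $|\sum_cH_c|^2$ for independent symmetric vectors $H_c$ indexed by $(A,i)$. The $(A,i)$ coordinate of $H_c$ is
$$A\lambda_A^{-1/2}\,\hat V^c(w)\,1\{A\le B_c\le T/A\}$$
if the $c$-th $L'$-block lies in the $i$-th $D$-block, and is zero otherwise. We have $|\hat V^c(w)|^2\le L'B_c^2$. Summing over $A\le T/B_c$, or over $A\le B_c$, gives respectively
$$|H_c|^2\le2L'T^2\le2D,\qquad|H_c|^2\le CL'B_c^4\lambda_{B_c}^{-1}1\{V^c\ne0\}.$$

It follows that $E|H_c|^2\le CL'/\ln(e/\varrho)$. This is immediate when $\varrho_U=\varrho$. Under the second alternative, separate the cases $B_c\le\varrho^{-1/8}$ and $B_c>\varrho^{-1/8}$. Hence $E|\sum H_c|^2\le Cn/\ln(e/\varrho)$.

Vectors from different $D$-blocks use different coordinates, so Talagrand's inequality applies with $v=CD$ and $b=\sqrt{2D}$. Take $x=8\ln n$, and use the grid bound and (5.1). Then $S\le Cn\sigma_\varrho^2$ on an event $\mathcal E$ that depends only on $V$ and has probability at least $1-n^{-7}$.

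Thus $\xi_11_{\mathcal E}$ is $C\sigma_\varrho$-sub-Gaussian. Since $|\xi_1|\le n^{3/2}\sqrt DT\le n^{5/2}$, the vector $\xi_11_{\mathcal E^c}$ has second moment at most one.

*Pairs with $A_bB_c\le T$ and $A_b>B_c$.* The same argument applies with $U$ and $V$ exchanged and a strict inequality in the indicator. ∎

**Lemma 5.4** *Let $U$ be an $L$-sequence of size $\theta$, and $V$ an $L'$-sequence of size $\theta'$. Let $\varrho=1$, or let $0<\varrho<1$ and suppose that one of $U_0,V_0$ is constant outside an event of probability at most $\varrho/\{2(L\vee L')\}$. Then $\xi(U,V)$ has type*
$$\big(C\theta\theta'\sigma_\varrho,\ C\theta\theta'\sqrt{\ln(2LL')}\big).$$

**Proof:** We may assume $\theta=\theta'=1$ and, since $\xi(V,U)_h=\xi(U,V)_{-h}$, that $L'\le L$. Call a product $U_tV_{t'}$ *near* if the $L$-blocks containing $t$ and $t'$ have indices differing by at most two. Otherwise call it *far*.

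The near part is $n^{-1/2}\sum_b(\omega_b-E\omega_b)$. Here $\omega_b=[U^b\star V1_{J_b}]$, and $J_b$ is the union of five consecutive $L$-blocks, intersected with $[1,n]$. Lemma 5.1 and the Cauchy–Schwarz inequality give $E|\omega_b|^2\le C(L\wedge n)\ln(2L)$. There are $\lceil n/L\rceil$ terms, and terms whose indices differ by at least seven are independent. So the near part has second moment at most $C\ln(2L)$.

Far products have mean zero, and they occur only if $L<D$. Color the $L$-blocks red or blue by independent fair coins. Keep $U$ on block $b$ if blocks $b-1,b,b+1$ are red. Keep $V$ on block $b'$ if blocks $b'-1,b',b'+1$ are blue. A far product is kept with probability $1/64$, and a near product is never kept. The far part is therefore 64 times the average, over colorings, of $n^{-1/2}[U'\star V']$, where $U',V'$ are the kept sequences.

For each coloring, $U'$ and $V'$ are independent. Split each into three classes of independent centered blocks, of lengths $L$ and $L'$ respectively. For each of the nine pairs of classes, subtract independent copies from both sequences. The original term is the conditional expectation of the new one. The new blocks are symmetric, with norms at most 2 in $L^4$. Under the hypothesis on $\varrho$, each block of one of the two sequences is nonzero with probability at most $\varrho$. Lemma 5.3 finishes the proof. ∎

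**Lemma 5.5** *Let $Z$ be an $m$-sequence with $|Z_t|\le K$ and autocovariance $r_Z$, and let $0<\eta<1$. There are $n_0$ and $C_1$, depending only on $m,K,\eta$, with the following property. For $n\ge n_0$, one can construct i.i.d. standard normal variables $g_k$, $k\in\mathbb Z$, jointly with $\{\epsilon_t\}$, so that*
$$\Big(\xi(Z,Z)_h-\sum_kr_Z(h-k)g_k\Big)_{0\le h\le D}$$
*has type $(3\eta,C_1)$.*

**Proof:** Constants in this proof depend on $m,K,\eta$. Put $\ell=2m+1$. The coordinates $h<2\ell$ have bounded second moments and go into the remainder. We treat $2\ell\le h\le D$.

*Embedding.* Realize $\epsilon_u$ as a function of $W_{u-m}-W_{u-m-1}$, where $W$ is a two-sided Brownian motion. Then $Z_t=\int\phi_t(s)\,dW_s$, where $\phi_t$ vanishes outside $(t-\ell,t]$ and is adapted to the increments of $W$ since time $t-\ell$. Put
$$\mathbf Z_t=(Z_{t-h}1\{t>h\})_{2\ell\le h\le D},\qquad v(s)=\sum_{t=1}^n\phi_t(s)\mathbf Z_t,\qquad N_s=n^{-1/2}\int_0^sv\,dW .$$
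Then $N$ is a continuous martingale, and $N_n$ is the vector to be approximated. Its quadratic variation is
$$\langle N\rangle_n=\frac1n\sum_{t,t'}c_{tt'}\mathbf Z_t\mathbf Z_{t'}^T,\qquad c_{tt'}=\int\phi_t\phi_{t'} .$$

We have $c_{tt'}=0$ unless $|t-t'|<\ell$. In that case $c_{tt'}$ is independent of $(\mathbf Z_t,\mathbf Z_{t'})$ and has mean $r_Z(t-t')$. Let
$$\Sigma_{hh'}=\sum_jr_Z(j)r_Z(j+h'-h),$$
which is the covariance matrix of the Gaussian vector in the lemma. Both $\Sigma$ and $E\langle N\rangle_n$ vanish for $|h-h'|\ge2\ell$, and their entries differ by $O(D/n)$. Hence $\|E\langle N\rangle_n-\Sigma\|\le CD/n$ and $\|\Sigma\|\le C$.

*Concentration.* Write $n\langle N\rangle_n=\sum_iS_i$, where $S_i=\int_{iD}^{(i+1)D}vv^Tds$ is nonnegative definite. The matrix $S_i$ depends only on the increments of $W$ on $[(i-2)D,(i+1)D]$. So the $S_i$ form three classes of independent matrices. With $J_i=((i-1)D,(i+1)D)\cap[1,n]$, the Cauchy–Schwarz inequality gives
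$$\|S_i\|\le\ell\,\max_{t\le n}c_{tt}\,\sup_w|\widehat{Z1_{J_i}}(w)|^2 .$$

Each $c_{tt}$ is the total quadratic variation of a martingale bounded by $K$. The energy inequality gives $Ec_{tt}^k\le k!K^{2k}$. The supremum is controlled by the grid bound and by Hoeffding's inequality on the residue classes modulo $\ell$. Consequently, with $B=CD(\ln n)^2$,
$$P(\|S_i\|>B)\le n^{-20},\qquad E\|S_i\|^2\le Cn^6 .$$

Replace $S_i$ by $S_i1\{\|S_i\|\le B\}$. This changes the sum of the expectations by $O(n^{-6})$. The new matrices have variance parameter at most $B\|\sum ES_i\|\le CBn$. Apply the matrix Bernstein inequality to each class, with $x=\eta^2n/6$. Since $n/B\ge c(\ln n)^2$, for large $n$ the event
$$\mathcal E=\{\|\langle N\rangle_n-\Sigma\|<\eta^2\}$$
satisfies $P(\mathcal E^c)\le n^{-18}$.

*Completion.* Let $\tau$ be the first time at which the largest eigenvalue of $\langle N\rangle_s-\Sigma$ reaches $\eta^2$, or $n$ if there is no such time. With an independent standard normal vector $\chi$, put
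$$\Delta=(\Sigma+\eta^2I-\langle N\rangle_\tau)^{1/2}\chi,\qquad \Gamma=N_\tau+\Delta .$$
The process $\exp\{i\langle u,N_s\rangle+u^T\langle N\rangle_su/2\}$, stopped at $\tau$, is a bounded martingale. Therefore $\Gamma$ is exactly $N(0,\Sigma+\eta^2I)$.

On $\mathcal E$ we have $\tau=n$, and the conditional covariance of $\Delta$ is at most $2\eta^2I$. Thus
$$N_n=\Gamma-\Delta1_{\mathcal E}+(N_n-\Gamma)1_{\mathcal E^c},$$
and the middle term is $\sqrt2\eta$-sub-Gaussian. The last term has bounded second moment, because $|N_n|\le K^2n$ and $E|\Gamma|^4\le Cn^2$. Finally, on an extension of the probability space, $\Gamma$ is the sum of $(\sum_kr_Z(h-k)g_k)_h$ and a $N(0,\eta^2I)$ vector. ∎

**Proof to Theorem 3.1.** Let $0<\eta<1$. We obtain the result with $C\eta$ in place of $\eta$, where this $C$ depends only on $a$ and $\Theta$. That is enough, since $\eta$ is arbitrary. Remainder constants $C_\eta$ may also depend on $\eta$.

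*Long memory lengths.* Choose $m$ so that $\sum_{L>m}\theta_L\le\eta$. By bilinearity,
$$\xi(X,X)-\xi(X^{[m]},X^{[m]})=\sum_{L\vee L'>m}\xi(X^{(L)},X^{(L')}).$$
Since $\sum_L\theta_L\sqrt{\ln(2L)}<\infty$, Lemma 5.4 with $\varrho=1$ shows that this has type $(C\eta,C)$.

*Large amplitudes.* Let $Z_t$ be $X_t^{[m]}1\{|X_t^{[m]}|\le K\}$ minus its mean, and let $U=X^{[m]}-Z$. Both are $m$-sequences of size $2\sqrt m\,\Theta$. The variable $U_0$ is constant outside an event of probability at most $\Theta^4/K^4$, and $\|U_0\|_2\le\Theta^2/K$. Apply Lemma 5.4 with $\varrho=2m\Theta^4/K^4$. If $K$ and $n$ are large enough in terms of $a,\Theta,\eta$, then
$$\xi(X^{[m]},X^{[m]})-\xi(Z,Z)=\xi(U,X^{[m]})+\xi(Z,U)$$
has type $(\eta,C_\eta)$. Increasing $K$ if necessary, Lemma 5.1 also gives $\|\sqrt f-\sqrt{f_Z}\|_\infty\le2\eta$, where $f_Z$ is the spectral density of $Z$.

*The Gaussian term.* Apply Lemma 5.5 to $Z$. Replacing $r_Z$ by $r$ adds a Gaussian vector whose covariance has norm at most $(2\pi\|f-f_Z\|_\infty)^2\le C\eta^2$. Now put
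$$Y_h=\sqrt2\,r(h)g_0+\sum_{k\ge1}\{r(h-k)+r(h+k)\}g_k .$$
By Lemma 5.2,
$$E\sum_{h\ge0}\Big(Y_h-\sum_kr(h-k)g_k\Big)^2\le C\sum_{h\ge0}(1+h)r(h)^2\le C.\tag{5.4}$$
Moreover,
$$EY_hY_{h'}=\sum_jr(j)\{r(j+h-h')+r(j+h+h')\}=4\pi\int_{-\pi}^\pi\cos(hw)\cos(h'w)f^2(w)\,dw .$$
Hence $Y(w)=(2\pi)^{-1}\sum_{|h|\le D}Y_{|h|}e^{-ihw}$ satisfies (i).

*Centering.* For $0\le h\le D$, the difference $\sqrt n\{\hat r(h)-r(h)\}-\xi(X,X)_h$ equals
$$n^{-1/2}\Big\{-hr(h)-\bar X\sum_{t=1}^{n-h}(X_t+X_{t+h})+(n-h)\bar X^2\Big\}.$$
By (5.2) and Lemma 5.1, partial sums of at most $n$ terms have $L^4$ norm at most $C\sqrt{n\ln n}$. Together with Lemma 5.2, this shows that the differences have total second moment at most $CD(\ln n)^2/n\le C$.

Adding the types, we find that $(\sqrt n\{\hat r(h)-r(h)\}-Y_h)_{0\le h\le D}$ has type $(C\eta,C_\eta)$. The map from these coefficients to $\mathcal T_D$ is a contraction, and the theorem follows. ∎

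The following lemma prepares the statistical applications.

**Lemma 5.6** *Let $X\in\mathcal X(a,\Theta)$ and $\eta>0$. One can write $\sqrt n(I^\circ-f)=\zeta+R$, where $E\|R\|^2\le C$ and $\zeta=Y+G$ is $\sigma$-sub-Gaussian, with $\sigma=\sqrt{4\pi}\|f\|_\infty+\eta$. For every orthogonal projection $P$ of rank $d$ and every $y$,*
$$E(\|P\zeta\|^2-4\sigma^2y)_+\le4\sigma^2e^{d/2-y}.\tag{5.5}$$
*The event $\Omega=\{\|\tilde f-f\|_\infty\le\eta\}$ satisfies*
$$P(\Omega^c)\le Cd_n^2/n,\qquad E(\|\zeta\|^21_{\Omega^c})\le C .$$
*Also $E\|\tilde f\|_\infty^2\le C$. The constants depend only on $a,\Theta,\eta$.*

**Proof:** Lemma 5.2 gives $n\|f-\Pi_{D_n}f\|^2\le CnD_n^{-2a}\le C$, so this bias can be included in $R$.

For a standard normal vector $\chi$ in the range of $P$,
$$E\exp\{\|P\zeta\|^2/(4\sigma^2)\}=E\exp\{\langle\chi,\zeta\rangle/(\sqrt2\sigma)\}\le Ee^{\|\chi\|^2/4}=2^{d/2}.$$
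Since $x_+\le e^x$, this gives (5.5).

Theorem 3.1 with $D=d_n$ gives
$$E\|\tilde f-\Pi_{d_n}f\|_\infty^2\le Cd_nE\|\tilde f-\Pi_{d_n}f\|^2\le Cd_n^2/n .$$
Also $\|f-\Pi_{d_n}f\|_\infty\le Cd_n^{1/2-a}$, which tends to zero. These two bounds control $P(\Omega^c)$ and $E\|\tilde f\|_\infty^2$. Finally, (5.5) with $d=y=D_n+1$ gives $E(\|\zeta\|^21_{\Omega^c})\le CD_nP(\Omega^c)+C\le C$. ∎

**Proof to Theorem 3.2.** Take $\eta^2=\delta_0/4$ in Lemma 5.6. On $\Omega$ we have $\sigma^2\le8\pi(\|\tilde f\|_\infty^2+\delta_0)$, so $\mathrm{pen}(\mu')\ge48\sigma^2x_{\mu'}/n$ for all $\mu'$.

Fix $\mu$, put $f_\mu=P_\mu f$, and let $P_{\mu\mu'}$ project on $S_\mu+S_{\mu'}$. By the definition of $\hat\mu$,
$$\|\hat f-f\|^2\le\|f_\mu-f\|^2+2n^{-1/2}\langle\hat f-f_\mu,\zeta+R\rangle+\mathrm{pen}(\mu)-\mathrm{pen}(\hat\mu).$$
The middle term is at most $\frac14\|\hat f-f_\mu\|^2+8(\|P_{\mu\hat\mu}\zeta\|^2+\|R\|^2)/n$. Therefore
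$$\|\hat f-f\|^2\le3\|f_\mu-f\|^2+2\,\mathrm{pen}(\mu)+\frac{16}n\|R\|^2+\frac{16}n\|P_{\mu\hat\mu}\zeta\|^2-2\,\mathrm{pen}(\hat\mu).$$

On $\Omega^c$, the last two terms together are at most $16\|\zeta\|^2/n$. On $\Omega$, they are at most
$$\frac{16}n\Big\{2\sigma^2x_\mu+\sum_{\mu'}\big(\|P_{\mu\mu'}\zeta\|^2-2\sigma^2x_\mu-6\sigma^2x_{\mu'}\big)_+\Big\}.$$
By (5.5), the sum has expectation at most $4\sigma^2\sum e^{-x_{\mu'}}\le4\sigma^2$. Taking expectations and using Lemma 5.6 proves the theorem. ∎

**Proof to Theorem 3.3.** The frequency support of the wavelets and Lemma 5.2 show that the levels $j>j_1$ contribute at most $CD_n^{-2a}\le C/n$ to the risk. For $j\le j_1$ we have $\hat\beta_{jk}=\langle I^\circ,\Psi_{jk}\rangle$.

We first record an approximation bound. Put $\bar p=p\wedge2$ and $\kappa=1/\bar p-1/2<s$. If $f\in B^s_{p,q}(M)$, the coefficients at level $j$ have $\ell_{\bar p}$ norm at most $M2^{-j(s-\kappa)}$.

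Given $j_*$, keep all levels $j\le j_*$. At level $j_*+i$, keep the $k=\lfloor2^{j_*}i^{-3}\rfloor$ largest coefficients. The others at that level have sum of squares at most
$$(k+1)^{-2\kappa}M^22^{-2(j_*+i)(s-\kappa)}\le M^2i^{6\kappa}2^{-2i(s-\kappa)}2^{-2sj_*}.$$
This is summable in $i$. Since $k\mapsto k\ln(e2^j/k)$ increases on $(0,2^j]$, we obtain a model with
$$\|f-P_\mu f\|^2\le C2^{-2sj_*}+C/n,\qquad\dim S_\mu\le x_\mu\le C2^{j_*}.\tag{5.6}$$

*Part (ii).* The weights (2.3) are admissible. Indeed, $\binom{2^j}k\le(e2^j/k)^k$ and $\sum_{k=1}^{2^j}(e2^j/k)^{-k}\le2^{-j}$. Hence $\sum_\mu e^{-x_\mu}\le e^{-2}\prod_j(1+2^{-j})\le1$. Apply Theorem 3.2 and (5.6), with $2^{j_*}$ of order $n^{1/(2s+1)}$.

*Part (i).* For $0<b<1$ and $t>0$,
$$\big((\beta+e)1\{|\beta+e|>t\}-\beta\big)^2\le C_b\{\min(\beta^2,t^2)+(|e|-bt)_+^2\}.\tag{5.7}$$
If $|e|>(1+b)t/2$, this holds because the error is at most $|e|+t$. Otherwise the error is at most $2t$, and it equals $|\beta|$ when $|\beta|\le(1-b)t/2$.

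Define $\sigma_{jk}$ as $\hat\sigma_{jk}$, with $f$ in place of $\tilde f$. By Theorem 3.1, $\zeta_{jk}=\langle\zeta,\Psi_{jk}\rangle$ is $s_{jk}$-sub-Gaussian, where $s_{jk}=\sqrt n\,\sigma_{jk}+\eta$. On $\Omega$, Minkowski's inequality gives $\sqrt n|\hat\sigma_{jk}-\sigma_{jk}|\le4\eta$. Hence
$$s_{jk}\le(1+5\eta/\sqrt{\delta_0})\,(n\hat\sigma_{jk}^2\vee\delta_0)^{1/2}.$$
As $K_1>2$, we can choose $\eta>0$ and $b<1$ so that, on $\Omega$,
$$b\sqrt n\,\hat\delta_{jk}\ge s_{jk}\sqrt{2\ln n}\quad\text{for all }j\le j_1\text{ and all }k.\tag{5.8}$$

Apply (5.7) with $t=\hat\delta_{jk}$ and $e=\hat\beta_{jk}-\beta_{jk}$. The second terms sum to at most
$$\frac Cn\Big\{\sum_{j,k}\big(|\zeta_{jk}|-s_{jk}\sqrt{2\ln n}\big)_+^2+\|\zeta\|^21_{\Omega^c}+\|R\|^2\Big\}.$$
Each of the at most $D_n$ summands has expectation at most $4s_{jk}^2/n$. So the whole expression has expectation $O(1/n)$. Also $E\hat\delta_{jk}^2\le C\ln n/n$ and $E(\hat\alpha_{00}-\alpha_{00})^2\le C/n$. This proves the first bound. The Besov rate follows from (5.6), with $2^{j_*}$ of order $(n/\ln n)^{1/(2s+1)}$.

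Finally, the probability that some $|\zeta_{jk}|$ exceeds $s_{jk}\sqrt{2\ln n}$ is at most $2D_n/n$. With probability tending to one, $\Omega$ holds and $\|R\|\le(1-b)\sqrt{K_1\delta_0\ln n}$. The last assertion now follows from (5.8). ∎

**Proof to Theorem 3.4.** Remove from $\mathcal F$ the densities that do not occur in $\mathcal X(a,\Theta)$. This leaves $\mathcal R_n$ unchanged and does not increase $\mathcal R_n^G$. By Lemma 5.2, $\mathcal F$ is now totally bounded in $L^2$. For bounded $n$ the claim is trivial. Use Lemma 5.6 with $\eta=1$, and replace $\sigma$ by an upper bound depending only on $a$ and $\Theta$.

Let $N(\varepsilon)$ be the largest cardinality of a subset of $\mathcal F$ that lies in a closed ball of radius $2\varepsilon$ and whose points are more than $\varepsilon$ apart. Put
$$c_0=\frac1{1024\sigma^2},\qquad\varepsilon_*=\sup\{\varepsilon:\ln N(\varepsilon)>c_0n\varepsilon^2\},\qquad\varepsilon_0=2\varepsilon_*\vee n^{-1/2},$$
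where the supremum of the empty set is zero.

*Upper bound.* Let $\mathcal N$ be a maximal subset of $\mathcal F$ with points more than $\varepsilon_0$ apart. Let $\check f$ be the point of $\mathcal N$ nearest to $I^\circ$, and choose $f_0\in\mathcal N$ within $\varepsilon_0$ of $f$. By successive coverings, the number of points of $\mathcal N$ within $2^{i+1}\varepsilon_0$ of $f_0$ is at most
$$\prod_{l=0}^iN(2^l\varepsilon_0)\le\exp\big(\tfrac43c_0n4^i\varepsilon_0^2\big).$$
Put
$$\Xi=\max_{g\in\mathcal N}\big\{2n^{-1/2}\langle g-f_0,\zeta\rangle-\|g-f_0\|^2/8\big\}.$$
Summing over dyadic shells gives
$$E\exp\{n\Xi/(32\sigma^2)\}\le\sum_{g\in\mathcal N}\exp(-2c_0n\|g-f_0\|^2)\le C,$$
so $E\Xi\le C/n$. The definition of $\check f$ implies
$$\|\check f-f\|^2\le\varepsilon_0^2+\Xi+\tfrac14\|\check f-f_0\|^2+8\|R\|^2/n .$$
Thus $\mathcal R_n(\mathcal F)\le3\varepsilon_0^2+C/n$.

*Lower bound.* If $c_0n\varepsilon_*^2\le16$, the upper bound already proves the theorem. Otherwise there is $\varepsilon\ge\varepsilon_*/2$ with $\ln N(\varepsilon)>c_0n\varepsilon^2\ge4$.

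Consider $n'$ observations from centered Gaussian sequences with spectral densities $f,g\ge\tau_1$. Their covariance matrices $A,B$ have eigenvalues at least $2\pi\tau_1$. The Kullback–Leibler divergence is at most
$$\tfrac12\operatorname{tr}\{(A-B)(B^{-1}-A^{-1})\}\le Cn'\|f-g\|^2 .$$
For $n'=\lfloor cn\rfloor$ with $c$ small, all divergences within the set defining $N(\varepsilon)$ are therefore at most $\frac14\ln N(\varepsilon)$. Fano's inequality gives $\mathcal R^G_{n'}(\mathcal F)\ge\varepsilon^2/8\ge\varepsilon_*^2/32$. ∎

**Proof to Corollary 3.5.** Take inner products with $\cos(hw)$ in Theorem 3.1. The expected maximum of the terms from $G$ and $R$ is at most $\eta\sqrt{2\pi\ln(2D)}+C_\eta$. By (5.4), $Y_h$ may be replaced by $\sum_kr(h-k)g_k$ at a bounded cost.

This is a stationary Gaussian sequence with variance $v=\sum r(j)^2$ and covariances tending to zero. Its maximum absolute value over $1\le h\le D$, divided by $\sqrt{2\ln D}$, tends to $\sqrt v$ in probability. The upper bound is a union bound, and the lower bound follows from Slepian's inequality on a sparse subsequence. Let $n\to\infty$ and then $\eta\to0$. ∎

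**Proof to Proposition 3.6.** Let $\epsilon_t=(e_t,b_t)$, where $e_t$ is standard normal and $b_t$ is an independent Bernoulli variable with mean $1/(2n)$. Under $P_0$, let $X_t=e_t$. Under $P_1$, in the two cases respectively, let
$$X_t=(1+n^{1/\nu}b_t)e_t,\qquad X_t=\Big(1+n^{-a}\max_{0\le k<n}b_{t-k}\Big)e_t .$$
These are white noises with variance in $[1,4]$ that satisfy the modified assumptions. In the second case, $\|X_0-X_0^{[m]}\|_4$ is at most $n^{-a}\|e_0\|_4$ for $m<n$, and is zero for $m\ge n$.

The variance under $P_1$ exceeds one by at least $cn^{2/\nu-1}$ and $cn^{-a}$, respectively. With probability at least $1/4$, all the $b_t$ that affect the sample vanish. So $P_1\ge P_0/4$ on the sample space. For any estimator $\check f$, with $f_0,f_1$ the two spectral densities,
$$E_0\|\check f-f_0\|^2+E_1\|\check f-f_1\|^2\ge\|f_1-f_0\|^2/8 .$$
This gives the two lower bounds. Both are polynomially larger than $1/n$, which is the order of the risk that Theorems 3.1, 3.2 and 3.4 would give for constant spectra. For large $s$, they also exceed $n^{-2s/(2s+1)}$. ∎
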